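\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{On the Lower Bound for Best-Arm Identification:\\ A Short Proof by Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the $m$ best arms of a stochastic bandit model with prescribed confidence requires a number of samples that is governed by Kullback-Leibler divergences between the arms. We give a short, self-contained proof of the lower bound of Kaufmann, Capp\'e and Garivier for this problem, with the original constant. The usual proofs compute the divergence between two laws of a randomly stopped trajectory and then contract it to an event. We follow instead a single bounded quantity: the logarithm of the expected final payoff if all remaining samples came from an alternative model. By Jensen's inequality, one draw raises it on average by at most the divergence of the arm drawn, and the bound follows by summing over the draws. No likelihood ratio of trajectories, Wald identity, chain rule or data-processing inequality is needed. We also treat tied means, which the original proof overlooks: in that case the bound holds under a continuity condition met by the standard families, and can fail without it.
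\end{abstract}

\section{Introduction}

This paper is concerned with the number of observations needed to find the $m$ best of $K$ unknown distributions, where $1\leq m<K$. We call $\nu=(\nu_1,\dots,\nu_K)$ a \emph{bandit model} when each \emph{arm} $\nu_a$ is a law on $\R$ having a mean $\mu_a$. Brackets denote a ranking of the arms, so that $\mu_{[1]}\geq\dots\geq\mu_{[K]}$. Given a set $\cP$ of such laws, we work in the class
\[
\cM_m=\{\nu\in\cP^K:\ \mu_{[m]}>\mu_{[m+1]}\},
\]
on which the set $\cS^*_m(\nu)$ of the $m$ arms with largest means is well defined.

A \emph{strategy} is a measurable rule that looks at the \emph{history} $h=(z_1,\dots,z_t)$ of past observations and does one of two things:
\begin{itemize}
\item it draws an arm $A_{t+1}$, and a fresh sample of that arm is appended to $h$;
\item or it stops, and recommends a set $\hat S_m$ of $m$ arms.
\end{itemize}
The finite or infinite sequence of all observations is the \emph{run}, and $\bP_\nu$ is its law when the samples come from $\nu$. We write $N_a$ for the total number of draws of arm $a$ and $\tau=\sum_aN_a$ for the length of the run. A strategy is \emph{$\delta$-PAC} on a class if, under each model $\nu$ of the class, it stops almost surely and $\bP_\nu(\hat S_m\neq\cS^*_m(\nu))\leq\delta$.

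The general lower bound of \citet[Theorem~4]{KCG16} asserts that, under a continuity assumption on $\cP$ and for $\delta\leq0.15$, a strategy that is $\delta$-PAC on $\cM_m$ must satisfy
\begin{equation}\label{eq:main}
\bE_\nu[\tau]\geq\left[\sum_{a\in\cS^*_m(\nu)}\frac1{\KL(\nu_a,\nu_{[m+1]})}+\sum_{a\notin\cS^*_m(\nu)}\frac1{\KL(\nu_a,\nu_{[m]})}\right]\log\frac1{2.4\,\delta}.
\end{equation}
Here $\KL(p,q)=\int\log(dp/dq)\,dp$ if $p\ll q$, and $\KL(p,q)=+\infty$ otherwise. Our purpose is to prove \eqref{eq:main} from Jensen's inequality, Fubini's theorem and bounded convergence alone.

\subsection{Related Works}

Lower bounds obtained by confronting a procedure with an alternative model go back to \citet{Wald45} for sequential tests. They were developed by \citet{LR85} for the regret and by \citet{MT04} for best-arm identification. \citet[Lemma~1]{KCG16} condensed the method into the inequality
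\begin{equation}\label{eq:transport}
\sum_{a=1}^K\bE_\nu[N_a]\,\KL(\nu_a,\nu'_a)\geq d\big(\bP_\nu(\cE),\bP_{\nu'}(\cE)\big),
\end{equation}
where $\cE$ is an event determined by the run and $d(x,y)$ is the divergence between Bernoulli laws of means $x$ and $y$; see also \citet{CP14}. Their proof establishes a change-of-measure formula by induction, extends it to stopping times, applies Jensen's inequality conditionally on $\cE$ and on its complement, and evaluates the expected log-likelihood ratio by Wald's identity.

The simplest proof that we know of is that of \citet{GMS19}; \citet{LS20} give a textbook variant. It identifies the left-hand side of \eqref{eq:transport} with the divergence between the two laws of the history, by the chain rule, and then invokes the data-processing inequality. This argument is written for a fixed horizon. An unbounded stopping time calls for a further step, such as optional stopping for the centered log-likelihood ratio \citep[Theorem~3.1]{Bal26}, or truncation followed by lower semicontinuity of $d$. The monotonicity properties of $d$ then lead from \eqref{eq:transport} to \eqref{eq:main}.

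The ingredients used below are classical. Inequality \eqref{eq:jensen} is the easy half of the variational formula of \citet{DV75}. Applying it one step at a time to the logarithm of a value function is the logarithmic transformation of stochastic control \citep{Fleming78,DE97,Todorov06}. The \emph{statement} of our Lemma~\ref{lem:value} is not new either, since it follows from the variational formula and the divergence identity just mentioned. \citet[Theorem~6.3]{DS26} prove a sharper inequality of this type against composite hypotheses, for stopping times of finite mean, and recover \eqref{eq:transport} from it. \citet[Theorem~3.1]{JGBFR26} use a potential function to prove an analogue for differentially private tests with bounded stopping times. Our contribution is the direct value-function proof of \eqref{eq:main}, which to our knowledge has not been given before, together with the treatment of ties.

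\subsection{Content of the Paper}

Section~\ref{sec:main} contains the entire proof of \eqref{eq:main}. It is simpler than the proofs above for two reasons. First, divergences are taken only between laws of a single observation. The divergence between trajectories is never formed, so it has to be neither decomposed nor contracted. Second, the process that we follow is bounded, unlike a log-likelihood ratio, so an unbounded stopping time costs only an appeal to bounded convergence.

The original statement needs one correction. When $\mu_{[m-1]}=\mu_{[m]}$ or $\mu_{[m+1]}=\mu_{[m+2]}$, some of the alternative models used in the original proof lie outside $\cM_m$, where the $\delta$-PAC property says nothing. Theorem~\ref{thm:main} proves \eqref{eq:main} under the original hypotheses for all other models. It covers the tied models too, under a slightly extended continuity assumption. Appendix~\ref{app:ties} shows that for tied models the bound is false under the original hypotheses alone.

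Section~\ref{sec:other} recovers \eqref{eq:transport} and the two-armed lower bounds of \citet{KCG16} in a few lines each.

\section{Lower Bound in the Fixed-Confidence Setting}\label{sec:main}

For two laws $p,q$ on $\R$ and a measurable function $g>0$ such that $\log g$ is bounded,
\begin{equation}\label{eq:jensen}
\int\log g\,dp\ \leq\ \log\int g\,dq+\KL(p,q).
\end{equation}
Indeed, if $\KL(p,q)$ is finite and $f=dp/dq$, Jensen's inequality gives
$\int\log(g/f)\,dp\leq\log\int(g/f)\,dp\leq\log\int g\,dq$.

The next lemma adds up \eqref{eq:jensen} along a run. A \emph{payoff} is a measurable function $W>0$ of the run such that $\log W$ is bounded. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:value}
Let $\nu,\nu'$ be bandit models, and consider a strategy with $\bP_\nu(\tau<\infty)=1$. Every payoff $W$ satisfies
\[
\bE_\nu[\log W]\ \leq\ \log\bE_{\nu'}[W]+\sum_{a=1}^K\bE_\nu[N_a]\,\KL(\nu_a,\nu'_a).
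\]
\end{lemma}

\begin{proof}
Let $v(h)$ be the expected payoff when the strategy is resumed from the history $h$ and all further samples come from $\nu'$. Like $\log W$, the function $\log v$ is bounded. If the strategy draws arm $a$ at $h$, then $v(h)=\int v(h,z)\,\nu'_a(dz)$ by Fubini's theorem, and \eqref{eq:jensen} gives
\[
\int\log v(h,z)\,\nu_a(dz)\ \leq\ \log v(h)+\KL(\nu_a,\nu'_a).
\]
Now run the strategy on $\nu$, and let $H_t$ be the history after $\min(t,\tau)$ draws. Use the last display at $h=H_t$ when $\tau>t$, and $H_{t+1}=H_t$ otherwise:
\[
\bE_\nu[\log v(H_{t+1})]\ \leq\ \bE_\nu[\log v(H_t)]+\sum_a\bP_\nu(\tau>t,\,A_{t+1}=a)\,\KL(\nu_a,\nu'_a).
\]
Since $v(H_0)=\bE_{\nu'}[W]$ and $\sum_{t\geq0}\bP_\nu(\tau>t,A_{t+1}=a)=\bE_\nu[N_a]$, summing over $t<n$ yields
\[
\bE_\nu[\log v(H_n)]\ \leq\ \log\bE_{\nu'}[W]+\sum_a\bE_\nu[N_a]\,\KL(\nu_a,\nu'_a).
\]
Finally $v(H_n)=W$ as soon as $n\geq\tau$, so the left-hand side tends to $\bE_\nu[\log W]$ by bounded convergence.
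\end{proof}

\begin{remark}
Randomized strategies are covered as well. Their random seeds can be seen as draws of an extra arm that has the same law in both models, and hence adds nothing to the sum.
\end{remark}

\subsection{Application to $\delta$-PAC Strategies}

Let $0<\delta\leq1/2$, and consider a strategy that is $\delta$-PAC on a class containing two models $\nu,\nu'$ with $\cS^*_m(\nu)\neq\cS^*_m(\nu')$. Put $\rho=\delta/(1-\delta)\leq1$. Pay $W=1$ if the strategy recommends $\cS^*_m(\nu)$, and $W=\rho^2$ otherwise. Then
\[
\bE_\nu[\log W]\geq2\delta\log\rho
\qquad\text{and}\qquad
\bE_{\nu'}[W]\leq\delta+(1-\delta)\rho^2=\rho,
\]
so that Lemma~\ref{lem:value} gives the first inequality in
\begin{equation}\label{eq:pac}
\sum_{a=1}^K\bE_\nu[N_a]\,\KL(\nu_a,\nu'_a)\ \geq\ (1-2\delta)\log\frac1\rho\ \geq\ \log\frac1{2.4\,\delta}.
\end{equation}
To check the second one for $\delta\leq0.15$, write the middle term as $\log(1/\delta)-r(\delta)$, with
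\[
r(\delta)=2\delta\log\frac1\delta+(1-2\delta)\log\frac1{1-\delta}\ \leq\ 2\delta\log\frac1\delta+\delta\ \leq\ 0.6+0.15\ <\ \log2.4 .
\]

It remains to choose $\nu'$. The following condition is Assumption~3 of \citet{KCG16}. It implies their requirement of identifiability, namely $0<\KL(p,q)<\infty$ for $p\neq q$.

\begin{assumption}\label{ass}
For any $p\neq q$ in $\cP$ and any $\alpha>0$, the set
\[
\{q'\in\cP:\ \KL(p,q)<\KL(p,q')<\KL(p,q)+\alpha\}
\]
contains a law with a larger mean than $q$ and a law with a smaller mean than $q$.
\end{assumption}

We say that $\nu$ is \emph{tied} if $\mu_{[m-1]}=\mu_{[m]}$ or $\mu_{[m+1]}=\mu_{[m+2]}$, ignoring an equality whose indices are out of range.

\begin{theorem}\label{thm:main}
Let $\cP$ satisfy Assumption~\ref{ass} and let $\nu\in\cM_m$. If $\nu$ is tied, suppose that the assumption also holds for $p=q$. Then, for $0<\delta\leq0.15$, every strategy that is $\delta$-PAC on $\cM_m$ satisfies \eqref{eq:main}.
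\end{theorem}

\begin{proof}
We may suppose that $\bE_\nu[\tau]<\infty$ and that the arms are numbered by rank. Fix $\alpha>0$ and an arm $a$. As in the original proof, we move $a$ across the boundary of the optimal set; we also break the tie that this may expose.
\begin{itemize}
\item If $a\leq m$, let $b=m+1$ and take $\nu'_a$ with mean below $\mu_b$. If $\mu_b=\mu_{b+1}$, take also $\nu'_b$ with mean above $\mu_b$.
\item If $a>m$, let $b=m$ and take $\nu'_a$ with mean above $\mu_b$. If $\mu_b=\mu_{b-1}$, take also $\nu'_b$ with mean below $\mu_b$.
\end{itemize}
The other arms are unchanged. By hypothesis, these laws can be chosen in $\cP$ with $\KL(\nu_a,\nu'_a)<\KL(\nu_a,\nu_b)+\alpha$ and $\KL(\nu_b,\nu'_b)<\alpha$. The model $\nu'$ belongs to $\cM_m$, and its optimal set is obtained from $\{1,\dots,m\}$ by exchanging $a$ and $b$. Hence, by \eqref{eq:pac},
\[
\bE_\nu[N_a]\,\KL(\nu_a,\nu_b)+\alpha\,\bE_\nu[\tau]\ \geq\ \log\frac1{2.4\,\delta}.
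\]
Let $\alpha\to0$, divide by $\KL(\nu_a,\nu_b)$ and sum over $a$.
\end{proof}

\begin{remark}\label{rem:alldelta}
The restriction $\delta\leq0.15$ only shortens the arithmetic. The derivative $r'(\delta)=2\log\frac{1-\delta}\delta-\frac1{1-\delta}$ is decreasing, so $r$ lies below its tangent at $0.32$. As $r(0.32)<0.8681$ and $0<r'(0.32)<0.037$, we get $r<0.875<\log2.4$ on $(0,1/2]$. For $\delta>1/2$, the quantity $\log(1/(2.4\delta))$ is negative. Thus the comparison of the outer terms of \eqref{eq:pac}, and with it Theorem~\ref{thm:main}, holds for all $\delta\in(0,1)$.
\end{remark}

\subsection{The Case of Tied Means}

For $p=q$, Assumption~\ref{ass} says that the mean of an arm can be moved up or down at an arbitrarily small cost in divergence. This is true in every one-parameter exponential family with an open parameter interval, because the divergence is continuous and the mean is strictly increasing in the natural parameter. The extra condition of Theorem~\ref{thm:main} is therefore automatic for Bernoulli, Poisson, exponential and fixed-variance Gaussian arms. For a general $\cP$ it cannot be dropped, by the following result, which is proved in Appendix~\ref{app:ties}.

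\begin{proposition}\label{prop:ties}
Let $K=3$, $m=1$ and $\delta\in(0,1)$. There exist a set $\cP$ satisfying Assumption~\ref{ass}, a model $\nu\in\cM_1$ with $\nu_2=\nu_3$ and $\KL(\nu_1,\nu_2)\leq1.2$, and a strategy that is $\delta$-PAC on $\cM_1$, such that $\bE_\nu[\tau]\leq5$.
\end{proposition}

For $\delta\leq10^{-3}$, the term of arm $1$ alone in \eqref{eq:main} exceeds $5$, so the bound fails for this model.

\section{Other Consequences of Lemma~\ref{lem:value}}\label{sec:other}

Nothing in this section is needed for Theorem~\ref{thm:main}. It shows that the shorter route also reaches Lemma~1 and Theorems~6 and~12 of \citet{KCG16}.

\subsection{The Change-of-Distribution Inequality}

Let $\cE$ be an event determined by the run, $x=\bP_\nu(\cE)$ and $y=\bP_{\nu'}(\cE)$. The payoffs $W=\exp(\lambda\mathbf 1_\cE)$ give
\[
\sum_a\bE_\nu[N_a]\,\KL(\nu_a,\nu'_a)\ \geq\ \sup_{\lambda\in\R}\big\{\lambda x-\log(1-y+ye^\lambda)\big\}=d(x,y).
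\]
The supremum is attained at $e^\lambda=x(1-y)/(y(1-x))$ when $x,y\in(0,1)$, and is approached as $\lambda\to\pm\infty$ otherwise. This is \eqref{eq:transport}. It holds for any stopping rule that is almost surely finite under $\nu$, with no assumption of absolute continuity.

\subsection{Two-Armed Bandits}

Let $\cM$ be a class of two-armed models with distinct means and let $\nu\in\cM$. The infima below are over the models $\nu'\in\cM$ whose best arm differs from that of $\nu$.

\medskip
\emph{Fixed confidence.} The left-hand side of \eqref{eq:pac} is at most $\bE_\nu[\tau]\max_a\KL(\nu_a,\nu'_a)$. With Remark~\ref{rem:alldelta}, it follows that every $\delta$-PAC strategy satisfies
\[
\bE_\nu[\tau]\ \geq\ \frac{\log(1/(2.4\,\delta))}{\inf_{\nu'}\max_a\KL(\nu_a,\nu'_a)}.
\]

\emph{Fixed budget.} Consider for each $t$ a strategy with $\tau=t$ and error probability $p_t(\cdot)$, and suppose that $p_t\to0$ at every model of $\cM$. Take $c\in(0,1]$ with $c\geq p_t(\nu)$. Pay $W=c$ if the best arm of $\nu$ is recommended, and $W=1$ otherwise. Then $\bE_\nu[W]\leq2c$ and $\bE_{\nu'}[\log W]=p_t(\nu')\log c$. Lemma~\ref{lem:value}, with the two models exchanged, gives
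\[
\big(1-p_t(\nu')\big)\log\frac1c\ \leq\ \log2+t\max_a\KL(\nu'_a,\nu_a).
\]
Letting $c$ decrease to $p_t(\nu)$ and then $t\to\infty$, we obtain
\[
\limsup_{t\to\infty}-\frac1t\log p_t(\nu)\ \leq\ \inf_{\nu'}\max_a\KL(\nu'_a,\nu_a).
\]
In both settings, if the two arms are drawn equally often, the same computation replaces the maximum over $a$ by the average.

\section{Conclusion}

The bound \eqref{eq:main} comes down to three facts about the function $\log v$. It starts at or below $\log\rho\approx\log\delta$, because the strategy is correct on the alternative model. It ends close to $0$ on average, because the strategy is correct on the true model. In between, a draw of arm $a$ raises it on average by at most $\KL(\nu_a,\nu'_a)$. The continuity assumption serves only to supply alternative models inside the class, and this is also the only place where ties matter.

\appendix

\section{Proof of Proposition~\ref{prop:ties}}\label{app:ties}

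We place in $\cP$ one law that is easy to recognize. If arms $2$ and $3$ both have this law, then arm $1$ must be the best, since the best arm is unique on $\cM_1$, and there is no need to draw it.

\medskip
\emph{An auxiliary procedure.} Consider three streams of unit-variance Gaussian samples with a unique largest mean. In round $k$, procedure $G$ reads one value from each stream. It stops and recommends a stream when the empirical mean of that stream exceeds the two others by more than $2c_k$, where $c_k=\sqrt{(2/k)\log(24k^2/\delta)}$. An error requires some empirical mean to deviate by more than $c_k$ in some round $k$, which has probability at most
\[
3\sum_{k\geq1}2e^{-kc_k^2/2}=\frac{\pi^2\delta}{24}<\frac\delta2 .
\]
Since $c_k\to0$, the probability that $G$ is still running after round $k$ decays exponentially in $k$. Let $T<\infty$ be the expected number of values that it reads when the means are $(1,0,0)$. Choose an integer $n\geq1$ with $2^n\geq4T$, and set $\eta=\delta/(2n)<1/2$.

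\medskip
\emph{The class.} Let $\pi_{x,\epsilon}$ be the law that gives mass $\epsilon$ to the point $0$ and weight $1-\epsilon$ to $\cN(x,1)$. Define
\[
\cP=\{\pi_{x,\eta}:x\in\R\}\cup\{\pi_{0,1/2}\}.
\]
Every $\pi_{x,\epsilon}\in\cP$ has mean $(1-\eta)x$, and
\[
\KL(\pi_{x,\epsilon},\pi_{y,\epsilon'})=d(\epsilon,\epsilon')+(1-\epsilon)\frac{(x-y)^2}2 .
\]
To check Assumption~\ref{ass}, take distinct $p=\pi_{x,\epsilon}$ and $q=\pi_{y,\epsilon'}$ in $\cP$, and put
\[
\varphi(s)=\KL(p,\pi_{x\pm s,\eta})=d(\epsilon,\eta)+(1-\epsilon)s^2/2 .
\]
At least one of $\epsilon,\epsilon'$ equals $\eta$, so $d(\epsilon,\epsilon')\geq d(\epsilon,\eta)$ and $\KL(p,q)\geq\varphi(|x-y|)$. For each $\alpha>0$ there is thus some $s>|x-y|$ with $\varphi(s)=\KL(p,q)+\alpha/2$. As $x-s<y<x+s$, the laws $\pi_{x+s,\eta}$ and $\pi_{x-s,\eta}$ are as required.

\medskip
\emph{The strategy.} Draw arm $2$ until it returns exactly $0$, but at most $n$ times, and do the same with arm $3$. If both arms returned a $0$, stop and recommend arm $1$. Otherwise run $G$ on fresh samples of the three arms, discarding those equal to $0$.

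On any model of $\cM_1$, the retained samples are Gaussian, with means in the same order as those of the arms. The strategy therefore stops almost surely, and errs in its second phase with probability at most $\delta/2$. If arms $2$ and $3$ both equal $\pi_{0,1/2}$, a recommendation made in the first phase is correct. If not, one of them gives mass $\eta$ to $0$, and such a recommendation has probability at most $n\eta=\delta/2$. Hence the strategy is $\delta$-PAC on $\cM_1$.

\medskip
\emph{The model.} Let $\nu=(\pi_{1,\eta},\pi_{0,1/2},\pi_{0,1/2})\in\cM_1$. Then
\[
\KL(\nu_1,\nu_2)=d(\eta,1/2)+\frac{1-\eta}2\leq\log2+\frac12<1.2 .
\]
Under $\nu$, the first phase takes at most $4$ draws on average. The second phase is entered with probability at most $2\cdot2^{-n}$. Each value read by $G$ then costs a geometric number of draws, which has mean at most $2$ and is independent of the values. Consequently $\bE_\nu[\tau]\leq4+2\cdot2^{-n}\cdot2T\leq5$. \qed

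\end{document}
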